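# Which label interactions scale in multi-label conformal prediction? A complete classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Label-Powerset conformal prediction returns every label vector whose non-conformity score is below a calibrated threshold. Najjar, Berthou and Vorobieva compute this set efficiently when the score penalizes pairs of co-occurring labels and the point prediction is not penalized. Under the same assumption, we classify all finite families of penalties, of any order. Either the prediction set can be computed in time polynomial in the input and in its own size, or finding a third element is NP-hard. The main tool is a new inequality: multiplying the threshold by a constant increases only polynomially the number of cuts of a weighted graph below that threshold, even when a superadditive cost is added. This extends Karger's cut-counting bound from near-minimum cuts to all thresholds. It also determines the complexity of finding the $K$ best solutions for every finite Boolean valued constraint language.

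**Keywords:** Multi-label Classification · Inductive Conformal Prediction · Label Powerset · Enumeration Complexity · Graph Cuts

## 1 Introduction

In multi-label classification with $c$ classes, an output is a vector of $\{0,1\}^c$. Label-Powerset conformal prediction [15] scores each vector and keeps those that pass a threshold. The score can encode relations between labels: two diagnoses may exclude each other, come together, or imply one another. The difficulty is to find the retained vectors among $2^c$ candidates.

This has been done for particular scores. The work [12] treats scores without interactions, and [1] uses tree-structured interactions. Najjar, Berthou and Vorobieva [13] treat exclusion penalties $\mu_{i,j}y_iy_j$ on arbitrary pairs. When the point prediction incurs no penalty, their algorithm PBECP generates $O(c)$ vectors per element of the prediction set.

The present work determines which interactions allow an exact and efficient computation. The usual enumeration method [11] fixes some labels and minimizes over the others. It handles cuts [20] and submodular scores, but it does not give the answer here. For instance, once exclusion is mixed with agreement penalties $|y_i-y_j|$, minimization with a single fixed label is NP-hard. We show that the prediction set can nevertheless be computed.

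The closest earlier work is by Fulla, Uppman and Živný [7]. They classify the problem of finding a best non-constant solution of a Boolean valued constraint problem. To do so, they list the solutions within a constant factor of the optimum for a cut function plus a superadditive function. Like Karger's bound [10] and its recent sharpening [3], their bound concerns thresholds near the optimum, whereas a conformal threshold can be arbitrarily large. Enumeration dichotomies were known for hard constraints [4], including enumeration by Hamming weight [5].

Section 2 states the results. Section 3 gives the main algorithm and the counting inequality. Section 4 derives the tractable cases, and Section 5 shows that all other cases are hard.

## 2 Problem Statement

### 2.1 Preliminaries

Let $V=\{1,\dots,c\}$, and identify binary vectors with subsets. Inductive conformal prediction [16] takes a score $s$, which depends on the classifier output $\hat y\in[0,1]^c$, and a quantile $q$ of the calibration scores. It returns
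$$C=\{y\in\{0,1\}^c \mid s(y)\le q\}.$$
Under exchangeability, $C$ has the prescribed coverage for any score fixed before calibration.

Let $b=(1_{\hat y_i>1/2})_i$ be the point prediction. For increasing $\varphi$, the usual term $\sum_i\varphi(|\hat y_i-y_i|)$ equals a constant plus $\sum_i a_i|y_i-b_i|$, with $a_i\ge0$. We absorb the constant into $q$. All numerical data are rational and written in binary.

### 2.2 Main Contribution and General Setting

**Definition 1.** *A language $\Gamma$ is a finite set of functions $f:\{0,1\}^r\to\mathbb Q_{\ge0}$, of any arities, each having a zero. The problem $\mathrm{List}(\Gamma)$ is to compute $C$, given $q$ and a score*
$$s(y)=\sum_{i=1}^c a_i|y_i-b_i|+\sum_k\mu_k f_k(y_{\sigma_k}).\tag{1}$$
*Here $a_i,\mu_k\ge0$, $f_k\in\Gamma$, each $\sigma_k$ is a tuple of labels with repetitions allowed, and*
$$f_k(b_{\sigma_k})=0\quad\text{for all }k.\tag{2}$$
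*An algorithm is output-polynomial if its running time is polynomial in the input size and $|C|$.*

*Remark 1.* For $\Gamma=\{y_1y_2\}$, condition (2) is the hypothesis $l_1=l_0$ of [13, Proposition 16]. It can be enforced by defining the score to omit the terms that $b$ violates, which preserves coverage. Without (2), the answer is known: submodular languages are tractable, and for all others it is NP-hard to decide whether $C$ is non-empty [2,11].

**Definition 2.** *A set function $\gamma$ is submodular if $\gamma(X\cap Y)+\gamma(X\cup Y)\le\gamma(X)+\gamma(Y)$ for all $X,Y$. It is subtractive if its set of minimizers is closed under set difference. A family is basic if all its members are submodular, or all are subtractive.*

Subtractive functions are the finite-valued "EDS" functions of [7].

**Definition 3.** *For $f\in\Gamma$ and a zero $z$ of $f$, the error form $f_z$ is the cost of removing a set $R\subseteq z$ and adding a set $A$ disjoint from $z$:*
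$$f_z(R,A)=f\big((z\setminus R)\cup A\big).$$
*Letting $f,z,R,A$ vary, we define*
$$\Gamma^+=\{f_z(R,\cdot)\},\quad \Gamma_0^+=\{f_z(\emptyset,\cdot)\},\quad \Gamma^-=\{f_z(\cdot,A)\},\quad \Gamma_0^-=\{f_z(\cdot,\emptyset)\}.$$
*Let $\Theta$ be the set of $\theta\in[0,1]$ such that, for all $f,z,R,A$,*
$$\theta f_z(R,\emptyset)+(1-\theta)f_z(\emptyset,A)\le f_z(R,A).\tag{3}$$

**Theorem 1.** *$\mathrm{List}(\Gamma)$ has a deterministic output-polynomial algorithm in each of the following cases.*

- **(T1)** *Every $f\in\Gamma$ is submodular.*
- **(T2)** *Every $f_z$ is subtractive as a function of $R\cup A$.*
- **(T3)** *$\Theta\neq\emptyset$; each of $\Gamma_0^+$ and $\Gamma_0^-$ is basic; $\Gamma^+$ is basic or $0\in\Theta$; and $\Gamma^-$ is basic or $1\in\Theta$.*

*For every other language, it is NP-hard to decide whether $C$ has an element besides two given vectors. There is then no output-polynomial algorithm unless $\mathrm P=\mathrm{NP}$.*

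**Corollary 1.** *Consider exclusion $y_1y_2$, covering $(1-y_1)(1-y_2)$, implication $y_1(1-y_2)$ and disagreement $1-|y_1-y_2|$. Each is tractable together with agreement $|y_1-y_2|$. Any two of the four together are hard.*

*Proof.* Together with agreement, implication satisfies (T1) and disagreement satisfies (T2). Exclusion and covering satisfy (T3), with $1\in\Theta$ and $0\in\Theta$ respectively.

Among the four, only implication satisfies (T1) and only disagreement satisfies (T2). Inequality (3) forces $\theta=1$ for exclusion and $\theta=0$ for covering, and it is impossible for disagreement. Finally, implication with exclusion makes $\Gamma_0^+$ non-basic, and implication with covering makes $\Gamma_0^-$ non-basic. □

The algorithms rest on a second theorem. Given weights $w_{uv}\ge0$ on unordered pairs, let $\delta(X)=\sum_{u\in X,\,v\notin X}w_{uv}$. Let $h\ge0$ be superadditive, meaning that $h(X)+h(Y)\le h(X\cup Y)$ for disjoint $X,Y$. Then $h(\emptyset)=0$ and $h$ is increasing. Put
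$$g=\delta+h,\qquad N(q)=|\{X\subseteq V\mid g(X)\le q\}|.$$

**Theorem 2.** *For all $q\ge0$ and $\kappa\ge1$,*
$$N(\kappa q)\le\big(4c\,N(q)\big)^{131\kappa}.\tag{4}$$
*Moreover, for any score with $g\le s\le\kappa g$, the set $C$ can be computed with $\mathrm{poly}(c)\,(4c|C|)^{131\kappa}$ minimum cut computations and evaluations of $h$ and $s$.*

*Remark 2.* Take $h=0$, a connected graph, and $q$ equal to half the minimum cut. Then $N(q)=2$, and (4) is Karger's bound $c^{O(\kappa)}$ with a larger constant in the exponent.

## 3 Cut-Ordered Conformal Prediction (COCP): A computation of the prediction set based on an ordering of the labels

### 3.1 Definition of an exploration order

We use two standard inequalities, both checked edge by edge:
$$\delta(X\triangle Y)\le\delta(X)+\delta(Y),\qquad \delta(X\setminus Y)+\delta(Y\setminus X)\le\delta(X)+\delta(Y).\tag{5}$$

**Definition 4.** *The set $V$ is a block. Each block $P$ with $|P|\ge2$ is partitioned into child blocks $P_1,P_2,\dots$, chosen in turn: $P_k$ minimizes $\delta$ among the non-empty proper subsets of $P$ disjoint from $P_1,\dots,P_{k-1}$.*

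Blocks are a variant of extreme sets [14]. There are fewer than $2c$ of them, and each is found with at most $c^2$ minimum cuts. We renumber the labels so that **every block is an interval and children appear in the order in which they were chosen**. The construction, together with $\delta(V)=0$, gives for every block $B$:
$$\emptyset\ne Z\subseteq B\implies\delta(B)\le\delta(Z).\tag{6}$$

**Proposition 1.** *Let $Z\subseteq V$ be non-empty.*

1. *If a block $B$ is not contained in $Z$, then $\delta(Z\setminus B)\le\delta(Z)$ and $\delta(Z\cap B)\le2\delta(Z)$.*
2. *$Z$ contains a block $B$ with $\delta(B)\le\delta(Z)$.*
3. *If $Z$ meets $U=\{1,\dots,i\}$ and $i+1\notin Z$, then $Z\cap U$ contains a block $B$ with $\delta(B)\le2\delta(Z)$.*

*Proof.* 1. By (6), $\delta(B\setminus Z)\ge\delta(B)$, so (5) gives $\delta(Z\setminus B)\le\delta(Z)$. Then use $Z\cap B=Z\triangle(Z\setminus B)$.

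2. We use induction on $|Z|$. Let $P$ be the smallest block containing $Z$, and suppose $P\neq Z$. Let $B$ be the first child of $P$ that meets $Z$. Since $Z$ was a candidate when $B$ was chosen, $\delta(B)\le\delta(Z)$. If $B\subseteq Z$, we are done. Otherwise, apply item 1 and the induction hypothesis to $Z\setminus B$, which is non-empty by the minimality of $P$.

3. For $i=c$, use item 2. Otherwise, let $B$ be the largest block with $\min Z\in B\subseteq U$. If $B\not\subseteq Z$, apply item 2 to $Z\cap B$ and conclude by item 1.

Suppose $B\subseteq Z$, and let $P$ be the parent of $B$. It is an interval that meets $U$ without being contained in $U$. Hence $i+1\in P$, and $P\not\subseteq Z$. The set $Z\cap P$ is therefore a non-empty proper subset of $P$, and it avoids the children preceding $B$. So $\delta(B)\le\delta(Z\cap P)\le2\delta(Z)$. □

### 3.2 Lower bound of the non-conformity score

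**Definition 5.** *For $Y\subseteq\{1,\dots,i\}$, let*
$$m_i(Y)=h(Y)+\min\{\delta(X)\mid X\cap\{1,\dots,i\}=Y\}.$$

Computing $m_i(Y)$ takes one minimum cut. Since $h$ is increasing, $m_i(X\cap\{1,\dots,i\})\le g(X)$ for every $X$, and $m_c=g$. Algorithm 1 is therefore correct for any score $s\ge g$.

**Algorithm 1** Cut-Ordered Conformal Prediction (COCP)

**Input:** $w$, $h$, $s$, threshold $Q\ge0$
**Output:** $\{X\mid s(X)\le Q\}$

```
1: Compute the blocks and renumber the labels
2: F_0 ← {∅}
3: for i = 1, ..., c do
4:     Generate Y and Y ∪ {i} for every Y in F_(i-1)
5:     F_i ← the generated sets on which m_i ≤ Q
6: return {X in F_c : s(X) ≤ Q}
```

*COCP prunes with a lower bound, as in [13]. Its efficiency comes from the order chosen at line 1.*

### 3.3 Number of generated vectors

A retained prefix need not extend to a solution, so we bound the number of prefixes directly. Fix $q\ge0$, $\kappa\ge1$, $Q=\kappa q$ and $U=\{1,\dots,i\}$ with $i\ge1$. Let
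$$\mathcal F=\{Y\subseteq U\mid m_i(Y)\le Q\}.$$
For each $Y\in\mathcal F$, fix $X_Y$ with $X_Y\cap U=Y$ and $\delta(X_Y)+h(Y)\le Q$.

**Definition 6.** *For $v\in U$, let $B_v$ be the largest block contained in $U$ whose first element is $v$, and let $d_v=\delta(B_v)$. Let $e_v$ be $d_v$ rounded down to a power $2^j$, $j\in\mathbb Z$, with $e_v=0$ if $d_v=0$.*

*If $i<c$, put $T=U\cup\{i+1\}$ and $e_{i+1}=0$. If $i=c$, put $T=U$. Let $T_0=\{v\in T\mid e_v=0\}$.*

The set $T_0$ is non-empty, because $B_1=V$ when $i=c$. By (6), any block $B\subseteq U$ with first element $v$ satisfies $d_v\le\delta(B)$. Item 3 of Proposition 1 thus gives
$$\min_{v\in Z\cap U}e_v\le2\delta(Z)\quad\text{whenever } Z\cap U\ne\emptyset\text{ and }i+1\notin Z.\tag{7}$$

We first link each label to a nearby label of no greater weight. Counting cuts through a tree that they rarely cross is an idea of [10], and the proof below uses the moat-growing argument of [8].

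**Proposition 2.** *For every pseudometric $\ell$ on $V$, there is a map $p:T\setminus T_0\to T$ without cycles such that $e_{p(v)}\le e_v$ and*
$$\sum_{v\in T\setminus T_0} e_v\,\ell(v,p(v))\le16\sum_{\{u,v\}\subseteq V}w_{uv}\,\ell(u,v).$$

*Proof.* For $\rho\ge0$, join two elements of $T$ when their distance is at most $\rho$, and call the connected components clusters.

Fix a positive value $\lambda$ taken by $e$, and let $T_{<\lambda}=\{v\in T\mid e_v<\lambda\}$. Take a minimum spanning tree of $T$ with $T_{<\lambda}$ contracted to a point. It is a forest on $T$ in which each tree has exactly one vertex of $T_{<\lambda}$, its root. By Kruskal's algorithm, its length is $\int_0^\infty n_\lambda(\rho)\,d\rho$, where $n_\lambda(\rho)$ counts the clusters disjoint from $T_{<\lambda}$.

Traverse each tree in depth-first order. For $v$ with $e_v=\lambda$, let $p(v)$ be the preceding vertex of weight $\lambda$ in its tree, or the root if there is none. By the triangle inequality, these links have total length at most twice that of the forest. Doing this for all $\lambda$ defines $p$, and creates no cycle.

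Let $\mathcal K_\rho$ be the set of clusters disjoint from $T_0$. A cluster $K$ is counted in $n_\lambda(\rho)$ only if $\lambda\le\min_Ke$. Summing a geometric series gives
$$\sum_v e_v\,\ell(v,p(v))\le4\int_0^\infty\sum_{K\in\mathcal K_\rho}\min_Ke\;d\rho.\tag{8}$$
For a cluster $K$, let $K^+$ be the set of labels within distance $\rho/2$ of $K$. These sets are pairwise disjoint, and $K^+\cap T=K$. By (7), $\min_Ke\le2\delta(K^+)$ for $K\in\mathcal K_\rho$.

It remains to bound $\int\sum_K\delta(K^+)\,d\rho$. Let $u,v\in V$ be at distances $r_u,r_v$ from $T$, so that $|r_u-r_v|\le\ell(u,v)$. Suppose $u\in K^+$ and $v\notin K^+$. Then
$$2r_u\le\rho<r_u+r_v+\ell(u,v).$$
Indeed, a point of $T$ nearest to $u$ lies in $K$. If the second inequality failed, a point nearest to $v$ would also lie in $K$, and we would have $r_v\le\rho/2$.

This interval of values of $\rho$ and the one obtained by exchanging $u$ and $v$ have total length $2\ell(u,v)$. Hence $\int\sum_K\delta(K^+)\,d\rho\le2\sum w_{uv}\ell(u,v)$, and (8) gives the result. □

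**Definition 7.** *Let $\mathcal S$ be the family of sets $S$ that are contained in some $Y\in\mathcal F$ and satisfy $\sum_{v\in S}d_v\le64Q$.*

The next step is a dimension argument, in the manner of [6].

**Proposition 3.** $|\mathcal F|\le4|\mathcal S|$.

*Proof.* Let $\ell(u,v)$ be the fraction of $Y\in\mathcal F$ for which $X_Y$ separates $u$ and $v$. This is a pseudometric, and $\sum w_{uv}\ell(u,v)\le Q$. Take $p$ from Proposition 2. For $v\in T$, define functions on $\mathcal F$ by
$$x_v(Y)=1_{v\in X_Y},\qquad \xi_v=\begin{cases}x_v&\text{if }v\in T_0,\\ x_v+x_{p(v)}\bmod 2&\text{otherwise.}\end{cases}$$
The real number $\sum_ve_v\xi_v(Y)$ has mean at most $16Q$ over $\mathcal F$. By Markov's inequality, it is at most $32Q$ on a subfamily $\mathcal F'$ with $|\mathcal F'|\ge|\mathcal F|/2$.

Since $p$ has no cycle, the values $\xi_v(Y)$ determine $Y$. The monomials $\prod_{v\in J}\xi_v$, for $J\subseteq T$, therefore span all functions $\mathcal F'\to\mathbb F_2$. Those with $\sum_{v\in J}e_v>32Q$ vanish on $\mathcal F'$.

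Expand the remaining ones, using $x_v^2=x_v$ and $e_{p(v)}\le e_v$. The space is then spanned by the monomials $\prod_{v\in J}x_v$ with $\sum_{v\in J}e_v\le32Q$. If such a monomial is non-zero, then $J\cap U\in\mathcal S$, because $d_v\le2e_v$. As $|T\setminus U|\le1$, the dimension $|\mathcal F'|$ is at most $2|\mathcal S|$. □

Finally, each member of $\mathcal S$ can be described by a few sets of cost at most $q$.

**Proposition 4.** *With $k=\lfloor129\kappa\rfloor$, we have $|\mathcal S|\le(c+1)^k\,(2N(q))^{k+2}$.*

*Proof.* Fix $S\in\mathcal S$ and $Y\in\mathcal F$ containing it. The blocks $B_v$, for $v\in S$, are distinct, and any two are nested or disjoint. Let $W_v$ be $B_v$ minus the blocks of this family strictly contained in it. The sets $W_v$ are disjoint. Also $v\in W_v$, because the removed blocks start after $v$.

Each $W_v$ is the symmetric difference of $B_v$ and its children in the family. By (5), $\sum_{v\in S}\delta(W_v)\le2\sum_{v\in S}d_v\le128Q$.

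Put $D_v=W_v\cap Y=W_v\cap X_Y$, which contains $v$. An edge leaving $D_v$ either leaves $W_v$, or lies inside $W_v$ and is cut by $X_Y$. Hence $\sum_{v\in S}\delta(D_v)\le128Q+\delta(X_Y)$. For $I\subseteq S$, let
$$D_I=\bigcup_{v\in I}D_v,\qquad\psi(I)=\sum_{v\in I}\delta(D_v)+h(D_I).$$
Then $\psi$ is superadditive, $g(D_I)\le\psi(I)$, and $\psi(S)\le129\kappa q$.

*Encoding.* The depth of a label is the number of $v\in S$ such that $B_v$ contains it. It is constant on each $W_v$. Split $S$ into two classes by parity of depth.

Scan each class, adding its elements to a current group as long as $\psi$ stays at most $q$. When an element would break this bound, declare it exceptional, set it aside and start a new empty group. Each closed group, together with its exceptional element, has $\psi>q$. By superadditivity, there are at most $k$ exceptional elements, and so at most $k+2$ groups.

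Let $E$ be the set of exceptional elements. For $j\in\{0,1\}$, let $D^j$ be the union of the sets $D_I$ over the groups $I$ of parity $j$. Every group satisfies $g(D_I)\le q$, and $g(\emptyset)=0$. As $S$ varies, the triple $(E,D^0,D^1)$ therefore takes at most $(c+1)^k(2N(q))^{k+2}$ values.

*Decoding.* We recover $S$ from left to right. Suppose that its elements before $v$ are known, and let $t$ be the number of them whose block contains $v$. The depth of $v$ is $t+1$ if $v\in S$, and $t$ otherwise. All labels of $D^j$ have depth of parity $j$, and each non-exceptional $v\in S$ lies in $D^0\cup D^1$. Thus $v\in S$ if and only if $v\in E$ or $v\in D^{(t+1)\bmod2}$. □

*Proof of Theorem 2.* Propositions 3 and 4 give, for every $i$,
$$|\mathcal F|\le\big(2(c+1)N(q)\big)^{k+2}\le\big(4cN(q)\big)^{131\kappa}.\tag{9}$$
The case $i=c$ is (4). If $g\le s\le\kappa g$, then $N(q/\kappa)\le|C|$. Run COCP with threshold $q$, and apply (9) with $q/\kappa$ in place of $q$. Every list $F_i$ has at most $(4c|C|)^{131\kappa}$ elements. □

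## 4 The tractable languages: Reduction to cuts and two-stage candidate generation

### 4.1 Basic families

In this subsection, $F$ is a non-negative combination of single variables and of members of a fixed finite family, applied to tuples of variables. The following approximation is due to [7]. We include a short proof.

**Proposition 5.** *If the family is subtractive, one can construct $g=\delta+h$ in polynomial time such that $g\le F-F(\emptyset)\le\kappa g$, where $\kappa$ depends only on the family.*

*Proof.* Shift a member $\gamma$ so that its minimum is $0$. Its zeros are closed under difference. They therefore include $\emptyset$ and are closed under intersection. Call two coordinates twins if no zero separates them.

We claim that $X$ is a zero if it separates no twins and is contained in a zero $Y$. Let $j\in Y\setminus X$ and $k\in X$. Some zero $Y'$ separates them, and one of $Y'$ and $Y\setminus Y'$ contains $j$ but not $k$. Intersecting these zeros over $k\in X$, and with $Y$, gives a zero that contains $j$ and avoids $X$. Subtracting one such zero for each $j$ from $Y$ leaves $X$, which proves the claim.

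Hence $\gamma$ has the same zeros as
$$\sum_{j,k\text{ twins}}|x_j-x_k|+\sum_J\prod_{j\in J}x_j,$$
where $J$ ranges over the sets contained in no zero. The two functions are thus within constant factors of each other. Non-constant monomials are superadditive, so summing over the terms of $F$ and rescaling gives $g$. □

**Proposition 6.** *If the family is basic, $\{X\mid F(X)\le q\}$ can be computed in output-polynomial time.*

*Proof.* In the subtractive case, the set is empty if $q<F(\emptyset)$. Otherwise, use Proposition 5 and Theorem 2. In the submodular case, submodular minimization [18] decides in polynomial time whether a prefix extends to a solution, and we explore only the prefixes that do. □

This settles (T1). It also settles (T2), by taking the errors $|y_i-b_i|$ as variables.

### 4.2 A two-stage algorithm

Write $s(R,A)$ for the score of $(b\setminus R)\cup A$. Algorithm 2 selects one part of the error and then completes it, as PBECP does with prefixes.

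**Algorithm 2** Two-stage computation under (T3)

**Input:** $s$, $q$
**Output:** $C$

```
1: C⁻ ← {R : s(R,∅) ≤ q},  C⁺ ← {A : s(∅,A) ≤ q}
2: if 0 ∈ Θ and 1 ∈ Θ then test every pair in C⁻ × C⁺
3: if 0 ∉ Θ then for each R in C⁻, list {A : s(R,A) ≤ q}
4: if 1 ∉ Θ then for each A in C⁺, list {R : s(R,A) ≤ q}
5: return the solutions found
```

*The lists at lines 1, 3 and 4 are computed by Proposition 6.*

**Proposition 7.** *Under (T3), Algorithm 2 computes $C$ in output-polynomial time.*

*Proof.* By (2), each interaction in $s$ is an error form. Condition (T3) says that the family involved in each executed listing is basic. Every list corresponds to a subset of $C$, which bounds the running time.

The unary terms satisfy (3) for every $\theta$. Summing over all terms gives
$$\theta s(R,\emptyset)+(1-\theta)s(\emptyset,A)\le s(R,A)\qquad\text{for }\theta\in\Theta.$$
Since $\Theta\neq\emptyset$, every solution has $R\in C^-$ or $A\in C^+$. The former always holds if $1\in\Theta$, and the latter always holds if $0\in\Theta$. In each case, lines 2–4 find the solution. □

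The positive part of Theorem 1 is now proved.

### 4.3 Consequence for the $K$ best solutions

Theorem 2 also applies to general Boolean valued constraint problems. Let $\Lambda$ be a finite set of functions $\{0,1\}^r\to\mathbb Q\cup\{\infty\}$. An instance is any non-negative combination of its members applied to tuples of variables, with no condition (2). Following [2], $\Lambda$ admits a list of coordinatewise operations $\langle o_1,\dots,o_k\rangle$ if
$$\sum_jf(o_j(x^1,\dots,x^k))\le\sum_jf(x^j)\quad\text{for all }f\in\Lambda\text{ and all }x^1,\dots,x^k.$$

**Theorem 3.** *The $K$ best finite-cost solutions can be found in time polynomial in $K$ and the input size in the following cases.*

1. *$\Lambda$ admits $\langle\min,\min\rangle$, $\langle\max,\max\rangle$, $\langle\min,\max\rangle$, $\langle\mathrm{Mj},\mathrm{Mj},\mathrm{Mj}\rangle$, $\langle\mathrm{Mn},\mathrm{Mn},\mathrm{Mn}\rangle$ or $\langle\mathrm{Mj},\mathrm{Mj},\mathrm{Mn}\rangle$, where $\mathrm{Mj}$ is majority and $\mathrm{Mn}$ is the sum modulo 2.*
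2. *Possibly after exchanging $0$ and $1$ throughout, for each $f\in\Lambda$ both its finite-cost tuples and its finite-cost minimizers are closed under difference.*

*Otherwise, finding the three best solutions is NP-hard.*

*Proof.* Outside these cases, finding a best non-constant solution is NP-hard [7, Theorem 19 and Remark 20]. If such a solution exists, one occurs among the three best. In case 1, minimization stays polynomial when variables are fixed [2], so Lawler's method [11] applies.

In case 2, we may assume that each $f$ has minimum $0$ and that all finite data are integers. Let $M$ exceed every finite value of the objective. Replace each term $\mu f$ by $\mu f'+M\,1_{f=\infty}$, where $f'$ is $f$ with $\infty$ replaced by $1$. Both new functions are subtractive, and the solutions of cost below $M$ are exactly the original finite-cost ones.

Let $n(q)$ count the solutions of cost at most $q$. Proposition 5 and (4) give $n(2q)\le(4c\,n(q))^{262\kappa}$. The zero-cost solutions are the models of a Horn formula, so they can be listed with polynomial delay [4]. If there are fewer than $K$, then $n(1/2)<K$. In that case, apply Proposition 6 with $q=1,2,4,\dots$ until $K$ solutions appear or $q\ge M$. Each list has size polynomial in $c$ and $K$. □

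## 5 The remaining languages: Hardness of finding a third element

### 5.1 Gadgets

In Sections 5.1 and 5.2, $\Gamma$ satisfies none of (T1)–(T3). These conditions are invariant under exchanging $0$ and $1$. We use the following conventions.

- Two labels, predicted $0$ and $1$ and given costs $a_i>q$, serve as constants. Other costs $a_i$ are zero unless specified.
- A *gadget* is a non-negative combination of members of $\Gamma$ whose arguments are variables or constants. It can be applied to any labels at whose predicted values it vanishes.
- To *impose* a gadget is to give it a weight so large that all its positive values exceed $q$.
- A *switch* is a label $t^+$ predicted $0$ or a label $t^-$ predicted $1$. It is *on* when it differs from its prediction.

Given $f_z$, $R$ and $A$, feed the coordinates in $R$ with $t^-$, those in $A$ with $t^+$, and the others with the constants prescribed by $z$. This *switch gadget* costs $f_z(R,\emptyset)$, $f_z(\emptyset,A)$ or $f_z(R,A)$, according to whether only $t^-$, only $t^+$ or both are on.

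For a set function $\gamma$ and sets $X,Y$, let $\gamma_{X,Y}(u,v,w)$ be obtained by placing $u$ on $X\setminus Y$, $v$ on $X\cap Y$, $w$ on $Y\setminus X$, and $0$ elsewhere. If $\gamma\ge0$ vanishes at $\emptyset$ and is not subtractive, some $\beta=\gamma_{X,Y}$ satisfies
$$\beta(000)=\beta(110)=\beta(011)=0<\beta(100).\tag{10}$$

**Proposition 8.** *Suppose that, on labels predicted $0$, we can use a function $\beta\ge0$ satisfying (10) and can impose exclusion. Auxiliary labels are allowed if the other labels determine them. Then it is NP-hard to decide whether $C\neq\{b\}$.*

*Proof.* We first impose $u\le v$. If $\beta(010)=0$, impose $\beta(u,v,0)$. If $\beta(010)>0=\beta(001)$, impose $\beta(0,u,v)$. Otherwise, impose $\beta(u,v,w)$ and exclusion between $u$ and a new label $w$. This leaves exactly $000$, $110$ and $011$, so $w$ is determined.

Given a graph on $n$ vertices and $k\le n$, take a label $x_v$ predicted $0$ for each vertex. Impose $x_v\le t^+$, and exclusion on every edge. Add the terms $\beta(t^+,x_v,0)$, and set $q=(n-k)\beta(100)$. With the switch off, the only solution is $b$. With the switch on, the solutions are the independent sets of size at least $k$. □

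### 5.2 The three cases

**Proposition 9.** *If implication $x(1-x')$ is a gadget, the hardness statement of Theorem 1 holds.*

*Proof.* Since (T1) and (T3) fail, one of the following holds, up to exchanging $0$ and $1$.

1. $\Gamma_0^+$ has a non-submodular member.
2. $\Gamma^+$ has a non-submodular member, and $0\notin\Theta$.
3. $\Gamma$ has a non-submodular member, and $\Theta=\emptyset$.

A non-submodular function has a restriction to two variables $x,x'$ in which $xx'$ has a positive coefficient. Feeding the other coordinates with constants and switches, we obtain a gadget $\pi(x,x')$ that equals this restriction when the switches are on. In cases 1 and 2, both $x$ and $x'$ are predicted $0$. In case 1, the switch $t^-$ is omitted.

Given a graph, orient its edges arbitrarily. For each vertex $v$, create labels $x_v,x'_v$ with the predictions required by the two arguments of $\pi$. For each such label $x$, impose $x\le t^+$ if it is predicted $0$, and $t^-\le x$ otherwise. It is then held at its prediction while its switch is off.

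When the switches are on, the costs $a_i$ and the gadgets $t^+(1-x)$ and $x(1-t^-)$ give linear terms of either sign, up to constants. One of the two implications between $x_v$ and $x_v'$ vanishes at the prediction, and it gives $-x_vx'_v$ up to linear terms. Using also $\pi$, we build a score that, with the switches on, equals a known constant $H_0$ plus
$$H=\sum_v(1-x_vx_v')+\sum_{(u,v)\text{ edge}}x_ux'_v.$$
The minimum of $H$ is the vertex cover number. Indeed, the vertices with $x_vx'_v=0$, together with one end of each edge they miss, form a cover of size at most $H$. Conversely, set $x_v=x'_v=0$ on a cover and $1$ elsewhere. To test for a cover of size $k$, we set $q=H_0+k$.

In case 2, some switch gadget costs strictly more with only $t^+$ on than with both on. In case 3, every $\theta\in[0,1]$ violates (3) for some switch gadget. By the minimax theorem, some non-negative rational combination of switch gadgets then costs strictly more with either switch alone than with both.

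In these two cases, add that gadget with a large weight, and raise $q$ by its weighted cost when both switches are on. This excludes the more expensive positions. The weights of imposed gadgets and constants are chosen last.

In all cases, at most two vectors with a switch off can lie in $C$: the vector $b$, and $b$ with $t^-$ turned on. Another element exists exactly when the graph has a cover of size at most $k$. □

**Proposition 10.** *If implication is not a gadget and the zeros of every $f\in\Gamma$ are closed under intersection, the hardness statement of Theorem 1 holds.*

*Proof.* For any three zeros of a member of $\Gamma$,
$$X\subseteq Y\subseteq Z\implies X\cup(Z\setminus Y)\text{ is a zero}.\tag{11}$$
Otherwise, placing $x$ on $Z\setminus Y$, $x'$ on $Y\setminus X$ and constants elsewhere would give implication.

For zeros $y,y'\subseteq z$, apply (11) to $y\cap y'\subseteq y'\subseteq z$. It shows that $z\setminus(y'\setminus y)$ is a zero. Since $y'\setminus y=(z\setminus y)\setminus(z\setminus y')$, all members of $\Gamma_0^-$ are subtractive.

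Suppose that all zero sets were also closed under union. For zeros $y,y'\supseteq z$, the chain $z\subseteq y'\subseteq y\cup y'$ would show that $\Gamma_0^+$ is subtractive too. Moreover, $f_z(R,A)$ would vanish exactly when both $f_z(R,\emptyset)$ and $f_z(\emptyset,A)$ do. One direction follows from the two closure properties, and the other from (11) applied to $z\setminus R\subseteq z\subseteq z\cup A$. Then (T2) would hold.

Hence some $f$ has zeros $y,y'$ whose union is not a zero. Placing one variable on $y\setminus y'$ and another on $y'\setminus y$ shows that exclusion is a gadget.

*Suppose $1\notin\Theta$.* Then $f_z(R,\emptyset)>f_z(R,A)$ for some $f,z,R,A$. Given a graph on $n$ vertices, add for each vertex the corresponding switch gadget, with a new label $x_v$ in place of $t^+$. Impose exclusion on the edges, and between $t^-$ and every $x_v$. Set
$$q=kf_z(R,A)+(n-k)f_z(R,\emptyset).$$
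The elements of $C$ other than $b$ correspond to the independent sets of size at least $k$.

*Suppose $1\in\Theta$.* As (T3) fails, some $f_z(R,\cdot)$ is not subtractive. The function $\gamma=f_z(R,\cdot)-f_z(R,\emptyset)$ is non-negative by (3), so it yields a function $\beta$ satisfying (10).

Build the instance of Proposition 8 with this $\beta$. Realize each occurrence of $\beta$ by $f$, feeding $R$ with $t^-$. Raise $q$ by $f_z(R,\emptyset)$ times the total weight of these occurrences. With this final threshold, fix the constants and impose all exclusions, adding one between $t^-$ and each label predicted $0$.

With $t^-$ off, the only solution is $b$. With $t^-$ on, the solutions are those of Proposition 8. A third element therefore exists exactly when the graph has an independent set of size $k$. □

Exchanging $0$ and $1$ covers languages whose zero sets are all closed under union. One case remains. Its treatment uses gadgets of Schaefer's type [17] and, as in [7], the minimum distance problem.

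**Proposition 11.** *If some zero set is not closed under intersection and some zero set is not closed under union, the hardness statement of Theorem 1 holds.*

*Proof.* The two failures give binary gadgets that vanish at $01$ and $10$, one positive at $00$ and the other at $11$. Imposing their sum creates a negated copy of any label. Every error form can therefore be applied to labels predicted $0$. Since (T2) fails, we obtain $\beta$ satisfying (10).

Suppose first that some zero set is not affine over $\mathbb F_2$. Then some error form $\gamma$ vanishes at $\emptyset$, $X$ and $Y$ but not at $X\triangle Y$. The function $\gamma_{X,Y}(u,1-v,w)$ vanishes at $100$, $010$ and $001$, but not at $111$. Sum it over all permutations of $u,v,w$, and impose the resulting symmetric function as follows.

- If it vanishes on vectors of weight two, set $w=1$.
- Otherwise, if it vanishes at $000$, set $w=0$.
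- Otherwise, let $w$ be a new label predicted $1$. It is determined by $u$ and $v$.

Each choice imposes exclusion between $u$ and $v$, so Proposition 8 applies.

Suppose now that all zero sets are affine. By (10), the zeros of $\beta$ are exactly the vectors of even weight, so we can impose addition modulo 2. Given a full-rank generator matrix of a binary code, build its encoding circuit on labels predicted $0$. Set $a_i=1$ on the output labels. Then $C$ corresponds to the codewords of weight at most $q$. Deciding whether a non-zero one exists is NP-hard [19]. □

Propositions 9–11 cover all languages outside (T1)–(T3). An output-polynomial algorithm, stopped after the time allowed for $|C|\le2$, would solve these NP-hard problems. This completes the proof of Theorem 1.

*Remark 3.* The hard instances arise from actual vectors $\hat y$ with $\varphi(t)=t^2$, for which $a_i=|2\hat y_i-1|$. Clear denominators, add $1/(2c)$ to every $a_i$ and $1/2$ to $q$, and rescale so that $0<a_i\le1$. This leaves $C$ unchanged.

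### 5.3 Commentary on the exponent

The cost of PBECP is linear in $|C|$. No fixed power of $|C|$ can be expected for all tractable languages.

**Proposition 12.** *Assume the Exponential Time Hypothesis. For every $k$, some language satisfying (T2) has no algorithm running in time $|C|^k$ times a polynomial in the input size.*

*Proof.* By [9] and the standard linear-size reduction, there is $\varepsilon>0$ such that positive 1-in-3-SAT with $n$ clauses cannot be solved in time $O(2^{\varepsilon n})$.

For $M>1$, let $f(t,u,v,w)$ equal $0$ at $0000$, equal $1$ when $t=1$ and $u+v+w=1$, and equal $M$ otherwise. It has a single zero, so (T2) holds. Apply it to each clause with a common label $t$, and take $b=0$, $a=0$ and $q=n$.

The solutions with $t=1$ are the satisfying assignments. A solution with $t=0$ is non-zero on at most $n/M$ clauses, so there are at most $(7e M)^{n/M}$ of these. Run the algorithm for the time allowed by this bound. The formula is satisfiable exactly when it fails to stop or returns a solution with $t=1$. For large $M$, this takes time $O(2^{\varepsilon n})$. □

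## 6 Conclusion

We have classified all finite families of label penalties for the exact computation of conformal prediction sets, under the assumption that the point prediction is not penalized. Agreement can be combined with exclusion, covering, implication or disagreement, whereas any two of these four make the problem hard. The main algorithm is a pruned search in an order built from minimum cuts. Its analysis gives a cut-counting inequality at all thresholds and a dichotomy for the $K$ best solutions of Boolean valued constraint problems.

These are worst-case results. The constant $131$ has not been optimized, and COCP has not been evaluated on data. Two questions remain open. The first is whether agreement with exclusion admits an algorithm linear in $|C|$. The second is to extend Theorem 1 to languages in which some relations are allowed only as hard constraints.
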